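# Detection of Sparse Mixtures: The Tree Network Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse signal is to be detected by $n$ sensors that form a tree, each passing one of $W$ symbols to its parent. We give a leaf-to-root recursion that decides, for every tree and every pair of distributions, whether the root can detect the signal. Up to a factor $(\log n)^{O(1+\log n/\log W)}$, the criterion is necessary for all $W\ge2$ and sufficient for $W\ge C\log^2n$. For messages of $\omega(\log\log n)$ bits, it yields the exact detection boundary of the Gaussian location model for any sequence of trees, after passing to a subsequence. In that range the path is the worst tree, while a uniformly random tree keeps the centralized boundary. The boundary is attained without knowledge of the signal if the message length is multiplied by any factor tending to infinity.**

***Index Terms*—Sparse detection, decentralized detection, tree networks, quantization, detection boundary**

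## I. Introduction

In sparse mixture detection, a vanishing fraction of the observations may carry a signal and the rest are noise. The limits of detection are well understood when one processor sees all the data [1]–[3]. Ligo, Moustakides and Veeravalli [4] treated finite alphabets. One of their motivations was a network of sensors that quantize their data and report directly to a fusion center.

In a large network, most sensors reach the fusion center through other sensors. Weak evidence is then quantized again at every hop, and it must compete for message symbols with the evidence already collected. We ask which signals survive this process on a given tree.

Earlier answers concern particular topologies or fixed distributions. For fixed distributions, error decay has been studied on trees of bounded height [5], on paths [6] and on balanced trees [7]. For distributions that vary with $n$, Pensia, Jog and Loh [8] showed that quantization on a star costs at most a logarithmic factor in sample size. A path is the same as a time-varying finite memory. For that model, Braverman, Garg and Zamir [9] proved that a coin of bias $n^{-a}$ can be tested with $O(\log n)$ states if $a<1/3$, and needs polynomially many if $a>1/3$. Their work is the closest to ours, and we use their recursion in our construction. We know of no earlier criterion that covers weak or sparse signals on general trees.

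Our main result is such a criterion (Sec. III). It is tight up to a polylogarithmic factor when $W$ is a power of $n$, and up to $n^{o(1)}$ when $\log W/\log\log n\to\infty$. The main difficulty is that evidence can pass through $\log n$ balanced merges, so even a constant loss per merge would change the answer polynomially. We decompose the tree so that losses occur only $O(1+\log n/\log W)$ times. Sec. IV gives an adaptive test with longer messages, Sec. V derives the Gaussian detection boundary, and Sec. VI evaluates it on examples.

## II. Problem Setup

Let $T$ be a rooted tree with $n\ge8$ vertices, and let $T_v$ be the subtree rooted at $v$. Vertex $v$ observes $X_v$, and the hypotheses are

$$\mathsf H_0: X_v\sim P\ \text{ i.i.d.},\qquad \mathsf H_1: X_v\sim Q\ \text{ i.i.d.}$$

For a sparse mixture, $P$ and $Q$ have densities $p=f_{0,n}$ and $q=(1-\epsilon_n)f_{0,n}+\epsilon_nf_{1,n}$. Until Sec. V they may be any two distributions on any alphabet.

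In a *$W$-ary test*, with $W\ge2$, each vertex computes one message $U_v\in\{1,\dots,W\}$ from $X_v$ and the messages of its children. The rules may depend on $T$, on $v$ and on randomness independent of the data. The root's message is the decision. Let $e(T,W)$ be the infimum of $\mathsf P_{\rm FA}+\mathsf P_{\rm MD}$, the sum of the false alarm and miss probabilities, over such tests. Logarithms are natural, $C$ denotes absolute constants that may change between occurrences, and $a\vee b=\max(a,b)$.

For $\pi\ge0$, define numbers $c_v$ from the leaves upward. Let $h_v$ be the largest $c_u$ among the children $u$ of $v$, with $h_v=0$ at a leaf. Set

$$y_v=\pi+\sum_{u\text{ child of }v}c_u-h_v,\qquad c_v=h_v+y_v\min\Big\{1,\;W\sqrt{\frac{y_v\vee1}{h_v}}\Big\},\tag{1}$$

where the minimum is $1$ if $h_v=0$. The value at the root is the *effective size* $c(\pi)$. It will measure how many informative observations the root can exploit when a fraction $\pi$ of them are informative.

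Call $v$ *lossy* if $h_v>W^2(y_v\vee1)$. At every other vertex, $c_v=\pi+\sum_uc_u$.

*Lemma 2.1:*

1) $h_v\le c_v\le\pi|T_v|$, and $c_v=\pi|T_v|$ whenever $c_v\le1$.
2) $c(\pi)$ is nondecreasing, and $c(\lambda\pi)\le\lambda c(\pi)$ for $\lambda\ge1$.
3) $c(\pi)+c(\pi)^{3/2}/W\ge n\pi$.

*Proof:* Part 1 follows by induction, since $c_v\le1$ excludes lossy vertices in $T_v$.

The expression for $c_v$ in (1) increases with $y_v$. Its derivative in $h_v$ is $1$, except at a lossy vertex, where it is at least $1-y_v/(2h_v)>0$. By continuity, $c_v$ is nondecreasing in $\pi$ and in each $c_u$. Multiplying $h_v$ and $y_v$ by $\lambda\ge1$ multiplies $c_v$ by at most $\lambda$. Part 2 follows by induction.

For part 3, the function $\phi(x)=x+x^{3/2}/W$ is convex and superadditive, so it suffices to show $\phi(c_v)\ge\phi(h_v)+\phi(y_v)$. This is immediate unless $v$ is lossy. In that case

$$\phi(c_v)-\phi(h_v)\ge\frac{3\sqrt{h_v}}{2W}(c_v-h_v)=\tfrac32y_v\sqrt{y_v\vee1}\ge\phi(y_v).\qquad∎$$

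The distributions enter through $M=(P+Q)/2$, $\ell=(q-p)/(q+p)$ and the tail $G(\tau)=M(|\ell|>\tau)$. Define

$$\Lambda=\int_0^1\sqrt{c(G(\tau))}\,d\tau,\qquad D=1+\frac{\log n}{\log W}.$$

## III. Oracle Analysis

In this section, $P$ and $Q$ are known to the designer of the test.

*Theorem 3.1:* There is an absolute constant $C$ such that, with $K=(\log n)^{CD}$, the following hold for every $T$, $P$ and $Q$.

1) For all $W\ge2$, we have $e(T,W)\ge1-K\Lambda$.
2) If $W\ge C\log^2n$ and $\Lambda\ge K$, then $e(T,W)\le2/n$.

On a finite alphabet $\mathcal X$, Lemma 2.1 shows that $\Lambda$ is within a factor $|\mathcal X|^{3/2}$ of

$$\max_{x\in\mathcal X}|\ell(x)|\sqrt{c(M(x))}.$$

On a star, $c(\pi)=n\pi$, which gives the consistency condition of [4, Thm. 3.3] up to the factor $K$.

### A. Decomposing the Tree

Fix $\pi\in(0,1]$. A number $x$ has *class* $0$ if $x<1$, and class $j\ge1$ if $W^{j-1}\le x<W^j$. The class of a vertex $v$ is that of $c_v$. It is at most $D$ and does not decrease toward the root.

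Let $\rho$ be a vertex of class $j\ge1$. Its *core* $\mathcal C$ consists of the vertices of $T_\rho$ of class $j$, and is a tree rooted at $\rho$. For $v\in\mathcal C$, put

$$x_v=\pi+\sum_{u\text{ child of }v,\ u\notin\mathcal C}c_u,\qquad w_v=x_v\min\Big\{1,\;W\sqrt{\frac{x_v\vee1}{c_v}}\Big\}.$$

For $i\ge0$, *layer $i$* is $\{v\in\mathcal C:2^i\le c_v<2^{i+1}\}$.

*Lemma 3.2:*

1) Layer $i$ is a union of at most $\min(2^{-i}c_\rho,\,W-1)$ paths directed toward the root. The subtrees rooted at the tops of these paths are disjoint.
2) $c_\rho/2\le\sum_{v\in\mathcal C}w_v\le2c_\rho$. On each path of layer $i$, $\sum w_v\le2^{i+2}$.

*Proof:* Call $v\in\mathcal C$ *branching* if it has two or more children in $\mathcal C$. Such a vertex has $y_v>h_v/W$, so it is not lossy. Hence

$$\Delta_v:=c_v-\sum_{u\text{ child of }v,\ u\in\mathcal C}c_u\ge0\quad\text{on }\mathcal C,\qquad\sum_{v\in\mathcal C}\Delta_v=c_\rho .$$

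It follows that vertices of $\mathcal C$ with disjoint subtrees have values summing to at most $c_\rho$. In particular there are at most $W-1$ of them, so $\mathcal C$ has at most $W-2$ branching vertices.

A vertex of layer $i$ cannot have two children in layer $i$, so the components of the layer are paths. No top lies below another, because $c_v$ is monotone toward the root. This proves part 1.

For part 2, compare $\Delta_v$ with $w_v$. A lossy vertex has $h_v\le c_v\le h_v+y_v\le\frac54h_v$. There are three cases.

- If $v$ has no child in $\mathcal C$, then $\Delta_v=c_v\le x_v\le\frac54c_v$ and $w_v=x_v$.
- If $v$ has one child in $\mathcal C$, then $x_v=y_v$. When $v$ is lossy, $\Delta_v=w_v\sqrt{c_v/h_v}$. Otherwise $\Delta_v=x_v$ and $c_v\le(W^2+1)(x_v\vee1)$. Either way, $w_v\le\Delta_v\le\frac54w_v$.
- If $v$ is branching, then $\Delta_v=x_v\ge w_v$, and either $w_v=x_v$ or $x_v<c_\rho/W^2$.

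Summing gives $\sum w_v\le\frac54c_\rho$ and $c_\rho\le\frac54\sum w_v+(W-2)c_\rho/W^2$. These imply the first claim, since $(W-2)/W^2\le1/8$. The second follows by applying the first at the top of the path. ∎

### B. Impossibility of Detection

We first bound the third moment of the information that a path can deliver. The pairwise-distance potential in the proof is related to the one used for regular branching programs in [10].

*Lemma 3.3:* Let $O_1,\dots,O_m$ be independent, let $V_0$ be constant, and let $V_t=\varphi_t(V_{t-1},O_t)$ take at most $W$ values. If $z_t$ is a bounded, centered function of $O_t$, then

$$\mathsf E\,\Big|\mathsf E\Big[\sum_tz_t\,\Big|\,V_m\Big]\Big|^3\le2W\sum_t\mathsf E|z_t|^3 .$$

*Proof:* Let $g$ be a complex function of $V_m$, and let $g_t(u)=\mathsf E[g\mid V_t=u]$. For each pair $a=(t,u)$ with $\lambda_a=\mathsf P(V_{t-1}=u)>0$, put

$$Y_a=g_t(\varphi_t(u,O_t))-g_{t-1}(u).$$

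Orthogonality of martingale increments gives

$$\sum_a\lambda_a\mathsf E|Y_a|^2\le\|g\|_2^2.\tag{2}$$

Take an independent copy of the process, marked by primes. Then $|g_t(V_t)-g_t(V_t')|$ is a submartingale starting at $0$. On the event $V_{t-1}=V'_{t-1}=u$, its conditional mean increment is $\mathsf E|Y_a-Y_a'|\ge\mathsf E|Y_a|$. Therefore

$$\sum_a\lambda_a^2\,\mathsf E|Y_a|\le2\|g\|_1.\tag{3}$$

Consider the linear map $g\mapsto(Y_a/\lambda_a)_a$, where component $a$ carries $\lambda_a^3$ times the law of $O_t$. By (2) and (3), it has norm at most $1$ on $L^2$ and at most $2$ on $L^1$. By the Riesz–Thorin theorem, it has norm at most $2^{1/3}$ on $L^{3/2}$. That is,

$$\Big(\sum_a\mathsf E|\lambda_aY_a|^{3/2}\Big)^{2/3}\le2^{1/3}\|g\|_{3/2}.$$

Each $t$ occurs in at most $W$ pairs, so Hölder's inequality gives

$$\Big|\mathsf E\Big[g\sum_tz_t\Big]\Big|=\Big|\sum_a\mathsf E[\lambda_aY_az_t]\Big|\le\|g\|_{3/2}\Big(2W\sum_t\mathsf E|z_t|^3\Big)^{1/3}.$$

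The lemma follows by duality. ∎

Say that a random variable $\zeta$ has *size* $x$ if

$$\mathsf E\zeta=0,\qquad\mathsf E\zeta^2\le x,\qquad\mathsf E|\zeta|^3\le x\sqrt{x\vee1}.$$

For $x\ge1$, this just means that $\zeta$ is centered and $\|\zeta\|_3\le\sqrt x$. Conditional expectation preserves size.

Rosenthal's inequality [11] states that independent centered variables satisfy $\mathsf E|\sum\zeta_i|^3\le C[(\sum\mathsf E\zeta_i^2)^{3/2}+\sum\mathsf E|\zeta_i|^3]$. It gives a *sum rule*: if independent $\zeta_i$ have sizes $x_i$, then $\sum\zeta_i/C_0$ has size $\sum x_i$, for an absolute constant $C_0$.

*Proposition 3.4:* Fix a deterministic $W$-ary test and independent observations. Let $\xi_v$ be bounded functions of $X_v$, each of size $\pi\in(0,1]$, and put $s_v=\mathsf E[\sum_{u\in T_v}\xi_u\mid U_v]$. If $\rho$ has class $j$, then $s_\rho/K_1^{j+1}$ has size $c_\rho$, where $K_1=C\log n$.

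*Proof:* We use induction on $j$. For $j=0$ we have $c_\rho=\pi|T_\rho|$, and the sum rule applies.

Let $j\ge1$ and $B=K_1^j$. If $u\in T_\rho$, the data in $T_u$ affect $U_\rho$ only through $U_u$. So every bounded function $F$ of these data satisfies

$$\mathsf E[F\mid U_\rho]=\mathsf E\big[\mathsf E[F\mid U_u]\,\big|\,U_\rho\big].\tag{4}$$

For $v\in\mathcal C$, let $z_v=\xi_v+\sum s_u$, with the sum over the children of $v$ outside $\mathcal C$. The $z_v$ are independent, and (4) gives $s_\rho=\mathsf E[\sum_{\mathcal C}z_v\mid U_\rho]$. By induction and the sum rule, $z_v/(C_0B)$ has size $x_v$.

The vertices with $w_v=x_v$ have $\sum x_v\le2c_\rho$. By the sum rule, they contribute at most $CB\sqrt{c_\rho}$ to $\|s_\rho\|_3$.

Every other vertex of $\mathcal C$ satisfies

$$\mathsf E|z_v|^3\le(C_0B)^3\,w_v\sqrt{c_v}/W.\tag{5}$$

For a path $\Pi$ of layer $i$, let $d_\Pi$ be the conditional expectation of the sum of these $z_v$ along $\Pi$, given the message at the top of $\Pi$. Apply Lemma 3.3, taking as the input at $v$ its observation and the messages of its children off $\Pi$. With (5) and Lemma 3.2, this gives $\|d_\Pi\|_3\le CB2^{i/2}$.

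Within a layer, the $d_\Pi$ are independent and number at most $2^{-i}c_\rho$. By (4) and the sum rule, the layer contributes at most $CB\sqrt{c_\rho}$ to $\|s_\rho\|_3$. There are at most $1+\log_2n$ layers, so $\|s_\rho\|_3\le K_1B\sqrt{c_\rho}$. ∎

*Proof of Theorem 3.1, part 1:* We may assume $\Lambda<1/2$. Then $c(G(1/2))\le4\Lambda^2<1$, so Lemma 2.1 gives $nG(1/2)\le2\Lambda$.

After conditioning on the randomness, the test is deterministic, with decision $\delta\in\{0,1\}$. Let $\alpha(\theta)$ be the mean of $\delta$ when the observations have law $(1+\theta\ell)M$. Then $1-\mathsf P_{\rm FA}-\mathsf P_{\rm MD}=\alpha(1)-\alpha(-1)$. For $|\theta|<1$,

$$\alpha'(\theta)=\sum_v\mathrm{Cov}_\theta\Big(\delta,\frac{\ell}{1+\theta\ell}(X_v)\Big).$$

Decompose the score as

$$\frac{\ell}{1+\theta\ell}=\frac{\ell\,\mathbb 1\{|\ell|>1/2\}}{1+\theta\ell}+\int_0^{1/2}\chi_\tau\,d\tau,\qquad\chi_\tau=\frac{\mathrm{sign}(\ell)\,\mathbb 1\{\tau<|\ell|\le1/2\}}{1+\theta\ell}.$$

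The first term contributes at most $nG(1/2)$ to $|\alpha'(\theta)|$.

Since $|\chi_\tau|\le2$ and $\mathsf E_\theta\chi_\tau^2\le2G(\tau)$, the variable $(\chi_\tau-\mathsf E_\theta\chi_\tau)/4$ has size $G(\tau)$. Proposition 3.4 at the root and the Cauchy–Schwarz inequality bound the contribution of $\chi_\tau$ by $2K_1^{D+1}\sqrt{c(G(\tau))}$.

Thus $|\alpha'(\theta)|\le(2+2K_1^{D+1})\Lambda$. Integrating over $\theta$ completes the proof. ∎

### C. Construction of the Test

It is enough for each sensor to reduce its own observation to one bit.

*Proposition 3.5:* Let $W\ge C\log^2n$, $0<\pi\le1/2$ and $0<\tau\le1$. Suppose that

$$\tau\sqrt{c(\pi)}\ge K_0:=(\log n)^{CD},$$

and that the sensors hold i.i.d. bits. There is a $W$-ary test, depending only on $T,W,\pi,\tau$, that decides between "the mean is at most $\pi$" and "the mean is at least $(1+\tau)\pi$". Each of its error probabilities is at most $1/n$.

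*Proof:* A *vote of strength $\sigma$* is a $\pm1$ variable whose mean is at least $\min(\sigma,1-2/n)$ under the second hypothesis, and at most the negative of this under the first. We use only local randomness, so votes formed from disjoint sets of sensors are independent. Put $\Gamma=80\log n$. We establish three rules and then combine them.

**Rule 1 (forming a vote).** *The OR of $k$ sensor bits with mass $y=k\pi\le2$ yields a vote of strength $\tau y/80$.*

The means of the OR under the two hypotheses differ by at least

$$(1-\pi)^k(1-e^{-\tau y})\ge\tau y/40.$$

Subtract the midpoint of the gap from the OR, and draw a sign whose conditional mean is the result.

We also need a grouping fact. A sequence of items, each of mass less than $1$ and with total mass $X>0$, contains at least $1\vee(X/4)$ disjoint consecutive groups with masses in $[\min(X,1),2)$. If $X<1$, use one group. Otherwise close a group each time its mass reaches $1$.

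**Two gates.** A *majority gate* with parameter $k$ returns the majority of $k^2$ signs, where $k^2$ is odd. A *walk gate* with integer parameter $k$ uses $k^2$ signs as the steps of a walk from $0$, absorbed at $\pm k$. It returns a sign with conditional mean $S/k$, where $S$ is the final position.

Suppose the inputs are i.i.d. with mean $b>0$. We claim that the output mean of either gate is at least $\min(kb,1)/10$, and at least $1-2/n$ if $kb\ge4\log n$.

For majority, with $k^2=2a+1$, the derivative of the output mean in $b$ is $k^2\binom{2a}a4^{-a}(1-b^2)^a$. This is at least $0.4k$ for $b\le1/k$. The second assertion follows from Hoeffding's inequality.

For the walk, Kolmogorov's inequality bounds the probability of absorption within $\lfloor\min(k^2,k/b)/8\rfloor$ steps by $8/49$. The expected number of steps is therefore at least $\min(k^2,k/b)/10$, and Wald's identity gives the first assertion. For $kb\ge1$, the gambler's ruin bound and Hoeffding's inequality give $\mathsf P(S\ne k)\le e^{-2kb}+e^{-(kb-1)^2/2}$, which proves the second.

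Both gates are monotone and odd. By coupling, the bounds persist when each input has conditional mean at least $b$ given the earlier ones. Together they give output mean at least $\min(2kb/\Gamma,1-2/n)$. So a gate with $k\ge\Gamma$ multiplies strength by $k/\Gamma$. For $k<\Gamma$, forwarding one input does at least as well. In particular, the majority gate gives the next rule.

**Rule 2 (counting).** *Given $m$ independent votes of strength $\sigma$, the number of positive votes in a prescribed subset yields a vote of strength $\sigma\sqrt m/(2\Gamma)$.*

**Rule 3 (along a path).** *Suppose $m\le n$ independent votes of strength $\sigma$ are available at distinct vertices of a directed path. With at most $W/2$ symbols per link, the top of the path can form a vote of strength*

$$\sigma\min\{\sqrt m,(mW)^{1/3}\}\,\Gamma^{-C(1+\log m/\log W)}.$$

Start with a walk gate of parameter $k_0=\min(\lfloor\sqrt m\rfloor,\lfloor W/12\rfloor)$, sending the current position along the path. This takes $k_0^2$ votes and at most $W/4$ symbols.

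Further walk gates can be placed on top of this scheme without storing a stack, following the idea of [9]. For an outer gate of parameter $k$, reserve one block of consecutive votes for each of its $k^2$ steps and, within a step, each of its $2k+1$ positions. In each step, run the inner scheme only in the block labelled by the current position. Inside that block the label determines the position, so the position need not be sent. Elsewhere, send the position and a flag saying whether the step has been taken. This adds at most $6k$ symbols and multiplies the number of votes required by at most $3k^3$.

Charge each new level the full factor $3k^3$. Add levels with $k=\lfloor\sqrt W\rfloor$ while $m$ votes suffice, and then one level with the largest parameter that fits, if any does. There are $d\le1+\log m/\log W$ added levels, and $k_0^2\prod_{i=1}^d3k_i^3\ge m/8$. The strength is multiplied by

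$$\Gamma^{-d-1}\prod_{i=0}^dk_i\ge\Gamma^{-d-1}\Big(\frac{mk_0}{8\cdot3^d}\Big)^{1/3}.$$

The number of symbols is at most $W/4+6d\sqrt W\le W/2$. This proves Rule 3.

**Induction over classes.** We show that a vertex $\rho$ of class $j\ge1$ can form, within $T_\rho$, a vote of strength $\tau\sqrt{c_\rho}/K_2^j$, where $K_2=\Gamma^C$. Below, $\gtrsim$ hides an absolute power of $\Gamma$ that does not depend on $K_2$.

Divide the core into *types*. The small type consists of the vertices with $x_v<1$, and for it we put $t=1$. The other types are given by $t\le x_v<2t$, for $t=1,2,4,\dots$. For each type, let $j'$ be the smaller of $j-1$ and the class of $2t$. At a vertex of this type, all children outside the core have class at most $j'$.

*Step 1: a vertex $v$ with $x_v\ge1$ can form a vote of strength $\gtrsim\tau\sqrt t/K_2^{j'}$.* This uses only its own bit and its children outside the core.

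Suppose first that $v$ and its class-0 child subtrees have total mass at least $t/2$. Each such subtree reports its OR. The vertex groups these items and applies Rules 1 and 2.

Otherwise, its children of classes $1,\dots,j'$ have values summing to at least $t/2$. For some power of two $a\ge1$, at least $t/(4a\Gamma)$ of them have values in $[a,2a)$. Apply the induction hypothesis to these children, and then Rule 2.

*Step 2: choosing paths.* There are at most $\Gamma$ layers and at most $\Gamma$ types. By Lemma 3.2, the vertices of some layer $i$ and some type have $\sum w_v\ge c_\rho/(2\Gamma^2)$. From now on, sums run over these vertices.

The layer has at most $2^{-i}c_\rho$ paths, each carrying weight at most $2^{i+2}$. So the number $N$ of paths on which $\sum w_v\ge2^i/(4\Gamma^2)$ satisfies

$$\frac{2^{-i}c_\rho}{16\Gamma^2}\le N\le W-1.\tag{6}$$

*Step 3: one chosen path.* Put $g=\sqrt{2^i/t}$, and let $X=\sum x_v$ along the path. Since $w_v\le x_v\min(1,\sqrt2W/g)$,

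$$\frac Xt\ge\frac{g^2\vee(g^3/W)}{6\Gamma^2}.$$

The path has at least $X/(4t)$ independent votes of strength $\gtrsim\tau\sqrt t/K_2^{j'}$, at distinct vertices. If the type is not small, Step 1 supplies them. For the small type, treat each vertex together with its child subtrees outside the core as one item of mass $x_v$. Group the items along the path, carry the running OR in one extra bit, and apply Rule 1. The strength is as claimed because $X\ge1/(4\Gamma^2)$.

Apply Rule 3 to $m=\lceil(g^2\vee(g^3/W))/(24\Gamma^2)\rceil$ of these votes. Then $\min\{\sqrt m,(mW)^{1/3}\}\gtrsim g$. Also $m\le1\vee g^3$ and $g^2\le2W^{j-j'+1}$, so $\log m/\log W\le5(j-j')$. As $j-j'\ge1$, the top of the path obtains a vote of strength at least

$$\tau\,2^{i/2}K_2^{-j'}\,\Gamma^{-C(j-j')}.$$

*Step 4: combining the paths.* The $N$ tops have disjoint subtrees, and the links above them are still unused. Since $N<W$, these links can carry an exact count of positive votes to $\rho$. Rule 2 and (6) give strength at least $\tau\sqrt{c_\rho}\,K_2^{-j'}\Gamma^{-C'(j-j')}$, with $C'$ absolute. Taking $K_2=\Gamma^{C'}$ completes the induction.

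Finally, choose $K_0\ge K_2^D$. The root then has class at least $1$ and obtains a vote of strength at least $1$. Such a vote is wrong with probability at most $1/n$. ∎

*Proof of Theorem 3.1, part 2:* The range $\tau\le n^{-1/2}$ contributes at most $1$ to $\Lambda$. So some $\tau\in(0,1)$ satisfies $\tau\sqrt{c(G(\tau))}\ge(\Lambda-1)/\log n$.

After exchanging the hypotheses if necessary, the event $A=\{\ell>\tau\}$ has $M(A)\ge G(\tau)/2$. Then $Q(A)\ge G(\tau)/2$ and $Q(A)\ge(1+\tau)P(A)$.

Let each sensor multiply $\mathbb 1_A(X_v)$ by an independent fair bit, and put $\pi=Q(A)/(2+2\tau)$. The product has mean at most $\pi$ under $P$ and mean $(1+\tau)\pi$ under $Q$. Also $G(\tau)/8\le\pi\le1/2$, so $c(\pi)\ge c(G(\tau))/8$. Proposition 3.5 applies once $K\ge1+3K_0\log n$. ∎

## IV. Adaptive Testing

The test of Proposition 3.5 needs only a lower bound on the signal. Several such tests can share the tree.

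*Theorem 4.1:* Let $W\ge C\log^2n$. Let $A_1,\dots,A_J$ be events with $\pi_j=P(A_j)\in(0,1/2]$ and $\tau_j=K_0/\sqrt{c(\pi_j)}\le1$. There is a $W^J$-ary test, not depending on $Q$, with $\mathsf P_{\rm FA}\le J/n$. It has $\mathsf P_{\rm MD}\le1/n$ against every $Q$ such that $Q(A_j)\ge(1+\tau_j)\pi_j$ for some $j$.

*Proof:* Run the $J$ tests of Proposition 3.5 side by side on the bits $\mathbb 1_{A_j}(X_v)$, and raise an alarm if any of them does. A union bound controls false alarms. ∎

## V. Detection of Gaussian Mixtures

Consider the Gaussian location model

$$P=N(0,1),\qquad Q=(1-\epsilon)N(0,1)+\epsilon N(\sqrt{2r\log n},1),\qquad\epsilon=n^{-\beta},$$

with fixed $\beta,r\in(0,1)$. The centralized boundary [1], [2] is $\beta=1/2+r$ for $r\le1/4$, and $\beta=2\sqrt r-r$ for $r\ge1/4$.

For trees $T_n$ on $n$ vertices and alphabet sizes $W_n$, put

$$\psi_n(x)=\frac{\log c(n^{x-1})}{\log n},\qquad0\le x\le1.$$

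By Lemma 2.1, $\psi_n$ is nondecreasing and 1-Lipschitz, and $2x/3-o(1)\le\psi_n(x)\le x$. So every sequence of trees has a subsequence along which $\psi_n$ converges uniformly.

*Theorem 5.1:* Suppose that $\log W_n/\log\log n\to\infty$ and $\psi_n\to\psi$. Define

$$\beta^*(r)=\max_{0\le u\le1}\Big\{2u\sqrt r-r+\tfrac12\psi(1-u^2)\Big\}.\tag{7}$$

1) If $\beta>\beta^*(r)$, then $e(T_n,W_n)\to1$.
2) If $\beta<\beta^*(r)$, then $e(T_n,W_n)\to0$.
3) For any integers $J_n\to\infty$, a single sequence of $W_n^{J_n}$-ary tests has both error probabilities tending to zero for every $(\beta,r)$ with $\beta<\beta^*(r)$.

*Proof:* The assumption on $W_n$ gives $K,K_0=n^{o(1)}$.

For part 1, let $\eta=\beta-\beta^*(r)>0$. Taking $u=\sqrt r$ in (7) gives $\beta^*(r)\ge r\vee(\psi(1)/2)$. So the range $\tau\le\epsilon$ contributes at most $n^{-\eta+o(1)}$ to $\Lambda$.

For $\epsilon<\tau\le1$, write $\tau=n^{2u\sqrt r-r-\beta}$, where $u>0$. Let $L$ be the likelihood ratio of signal to noise. Since $|\ell|\le\epsilon|L-1|$, the event $|\ell|>\tau$ implies $\epsilon L>\tau$, that is, $X>u\sqrt{2\log n}$.

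This event has probability at most $n^{-u^2}$ under the noise. The signal adds at most $n^{-\beta-(u-\sqrt r)^2}=\tau n^{-u^2}$ if $u\ge\sqrt r$, and at most $n^{-\beta}\le n^{-u^2}$ otherwise. Hence $G(\tau)\le2n^{-u^2}$.

For $u\le1$, this gives $\tau\sqrt{c(G(\tau))}\le n^{-\eta+o(1)}$ uniformly. For $u>1$, use $c(\pi)\le n\pi$ and $\beta^*(r)\ge2\sqrt r-r$ to get

$$\tau\sqrt{c(G(\tau))}\le\sqrt2\,n^{\min\{0,\,2(u-1)-\eta\}-(u-1)}\le\sqrt2\,n^{-\eta/2}.$$

Integration against $d\tau/\tau$ gives $\Lambda\le n^{-\eta/2+o(1)}$, and Theorem 3.1 applies.

For part 2, note that the expression in (7) increases for $u<\min(2\sqrt r,1)$, because $\psi$ is 1-Lipschitz. So it exceeds $\beta$ at some rational $u\in(\sqrt r,1)$. Let $A$ be the upper half-line with $P(A)=n^{-u^2}$. Gaussian tail estimates give

$$\frac{Q(A)}{P(A)}-1=n^{2u\sqrt r-r-\beta+o(1)},\qquad\text{while}\qquad\frac{K_0}{\sqrt{c(P(A))}}=n^{-\psi(1-u^2)/2+o(1)}\to0 .$$

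Theorem 4.1 therefore applies with $J=1$ for large $n$.

For part 3, enumerate the rationals in $(0,1)$ and use the half-lines belonging to the first $\min(J_n,\lfloor\sqrt n\rfloor)$ of them. Omit any for which $\pi_j>1/2$ or $\tau_j>1$. Every fixed rational is eventually included. ∎

*Corollary 5.2:* Under the assumptions of Theorem 5.1, $\beta^*$ equals the centralized boundary for all $r$ if and only if $c(1)=n^{1-o(1)}$.

*Proof:* If $\psi(1)=1$, the Lipschitz property forces $\psi(x)=x$, and (7) is the centralized boundary. Conversely, $\beta^*(r)\to\psi(1)/2$ as $r\to0$. ∎

## VI. Examples

A *spider* consists of $k$ paths of equal length $l$ attached to the root. It is a path when $k=1$ and a star when $l=1$.

*Theorem 6.1:* Consider spiders with $k=n^{a+o(1)}$ legs, where $W_n=n^{\gamma+o(1)}$ and $\log W_n/\log\log n\to\infty$. Put $\kappa=\min(\gamma+a/2,\,1/2)$. Then

$$\beta^*(r)=\begin{cases}\frac{1+\kappa}3+2r,&0<r\le\frac{1-2\kappa}9,\\[2pt] \kappa+2\sqrt{(1-2\kappa)r}-r,&\frac{1-2\kappa}9<r\le\frac{1-2\kappa}4,\\[2pt] \frac12+r,&\frac{1-2\kappa}4<r\le\frac14,\\[2pt] 2\sqrt r-r,&\frac14<r<1.\end{cases}$$

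For such $W_n$, no sequence of trees has a lower boundary than the path.

*Proof:* From (1),

$$c_v^{3/2}-h_v^{3/2}\le\tfrac32\sqrt{h_v+y_v}\,(c_v-h_v)\le3Wy_v\sqrt{y_v\vee1}.\tag{8}$$

With Lemma 2.1, this shows that for $\pi\le1$ a leg has effective size of order $\min\{l\pi,(l\pi W)^{2/3}\}$. The root is not lossy when $k\ge2$. Thus

$$\psi(x)=\min\{x,\;2(x+\kappa)/3\}.$$

The expression in (7) is then concave in $u$. In the four ranges, its maximizer is $3\sqrt r$, $\sqrt{1-2\kappa}$, $2\sqrt r$ and $1$, respectively. The last assertion follows from part 3 of Lemma 2.1. ∎

On a path with $\gamma=0$, the boundary is $2\sqrt r-r$ for all $r\ge1/9$. In this range, longer messages of $o(\log n)$ bits do not improve on the boundary of the one-bit threshold quantizer in [4, Thm. 5.3].

Most trees behave quite differently from the path.

*Theorem 6.2:* We have $c(\pi)\ge n\pi/2$ for all $\pi$ in each of the following cases:

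1) $T$ has height at most $W^2/2-1$;
2) with probability at least $1-C\log n/W$, when $T$ is uniform among rooted labelled trees on $n$ vertices.

If $\log W_n/\log\log n\to\infty$, trees satisfying this inequality have the centralized Gaussian boundary.

*Proof:* Let $l_v$ be $|T_v|$ minus the size of the largest child subtree of $v$, with $l_v=1$ at a leaf. The deficits $\pi+\sum_uc_u-c_v$ sum to $n\pi-c(\pi)$. Each deficit is at most $\pi l_v$, since $c_v$ is at least the value of every child. It is also at most $h_v/W^2\le\pi|T_v|/W^2$, since it vanishes unless $v$ is lossy. Therefore

$$c(\pi)\ge\pi\Big(n-\sum_v\min\{l_v,\,|T_v|/W^2\}\Big).\tag{9}$$

Part 1 follows because $\sum_v|T_v|\le n(\text{height}+1)$.

For part 2, let $b_j=j^{j-1}e^{-j}/j!$ be the critical Borel probabilities. They decrease, sum to $1$, and have order $j^{-3/2}$. By Cayley's formula, the root of a uniform tree of size $k$ has $l_v=j$ with probability $b_jb_{k-j}/b_k\ge b_j$, for $j<k/2$. So $\mathsf P(l_v>i)\le Ci^{-1/2}$ for $1\le i<k/2$, and

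$$\mathsf E\min\{l_v,k/W^2\}\le C\sqrt k/W.$$

In $T$, the expected number of vertices with $|T_v|=k<n$ is

$$(n-k)b_kb_{n-k}/b_n\le Cn^{3/2}k^{-3/2}(n-k)^{-1/2},$$

and such a subtree is uniform given its vertex set. Summing over $k$ and including the root, the sum in (9) has mean at most $Cn\log n/W$. Markov's inequality proves part 2. The last assertion is Corollary 5.2. ∎

Height alone does not explain this. A uniform tree has height of order $\sqrt n$ [12], and so does a comb with $\sqrt n$ teeth of length $\sqrt n$, rooted at an end of its spine. Applying (8) along the teeth and then along the spine gives $c(1)\le C(nW^2)^{2/3}$. The comb therefore loses the centralized boundary when $W=n^{o(1)}$.

## VII. Conclusions

The recursion (1) determines which pairs of distributions a tree can distinguish, up to the factor $K$ and for $W\ge C\log^2n$. Polynomial losses occur where a small amount of evidence joins a much larger amount. For messages of $\omega(\log\log n)$ bits, this gives exact Gaussian detection boundaries.

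Three questions remain. We have not determined the rate at which the errors decay inside the detectable region on a general tree. For bounded $W$, we have only the impossibility bound, and its factor $K$ is then too large to locate a boundary. Finally, we do not know whether adaptation is possible on every tree without lengthening the messages.
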